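# SHADOW PRICES WITHOUT CONVEXITY: A NONLINEAR YOSIDA–HEWITT THEOREM FOR OPTIMIZATION IN $L_\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Ryan and Stern showed that, in a broad class of Riesz spaces, the interior points needed for Slater's condition bring with them singular dual functionals, which cannot be read as prices of individual constraints. We show that in $L_\infty$ over a probability space, interior points also produce such prices. Consider any minimization problem with inequality constraints in $L_\infty$, with no assumption of convexity, continuity or attainment. Within the interior of the set of right-hand sides with finite optimal value, we find a dense set at which the value function is Fréchet differentiable along all perturbations that vanish on certain sets of arbitrarily small measure. The derivative is given by one integrable price density. A single further number, the singular mass, bounds the first-order effect of the remaining perturbations. The same differentiability statement holds for every Lipschitz function on $L_\infty$, although such functions can be nowhere Gâteaux differentiable. For convex problems, these right-hand sides form a dense $G_\delta$ subset of that interior. At each of them all optimal dual solutions have the same countably additive part, and a countably additive optimal dual solution exists exactly when the singular mass is zero.

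**Key words.** Infinite dimensional optimization, shadow prices, singular functionals, Fréchet differentiability

**AMS subject classifications.** 46N10, 49J50, 90C31, 90C46, 90C48

## 1. Introduction.

A shadow price tells a decision maker how much the optimal value changes when a constraint is relaxed. With finitely many inequality constraints, shadow prices exist for a simple reason. The optimal value is a monotone function of the right-hand side, and a finite monotone function on an open subset of $\mathbb R^m$ is differentiable almost everywhere. Convexity plays no part in this.

With a constraint for each time or each state of the world, the natural constraint space is $L_\infty$, because its positive cone has interior points. Here both of the usual routes to prices break down. The value function may have no point of differentiability, and the optimal dual solutions may fail to be countably additive. Martin, Ryan and Stern [13] proved that singular functionals exist in every infinite dimensional $\sigma$-order complete Riesz space with an order unit. They named this conflict between interior points and meaningful prices the *Slater conundrum*.

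We ask how much of the marginal value interpretation survives when singular functionals are present. Two examples suggest the answer.

### 1.1. Motivation.

Let $(T,\Sigma,\mu)$ be a probability space, let $Y=L_\infty(\mu)$, and let $e$ be the constant function $1$. This covers $\ell_\infty$ and all other $\sigma$-finite measure spaces, after passing to an equivalent probability measure. For $b\in Y$ consider

$$v(b):=\inf\{f(x):\ x\in\Omega,\ G(x)\preceq b\},\tag{P}$$

where $\Omega$ is any set and $f:\Omega\to\mathbb R$, $G:\Omega\to Y$ are any maps. We write $\sup_A$ and $\inf_A$ for the essential supremum and infimum over $A$.

**Example 1.1.** Let $T=[0,1]$ with Lebesgue measure. A producer facing demand $-b$ chooses an output $y\in Y$ and a capacity $c\in\mathbb R$ with $y\preceq ce$. The producer minimizes $\int y\,d\mu+c$ subject to $-y\preceq b$. This linear program has value

$$v(b)=-\int b\,d\mu-\inf\nolimits_T b .$$

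The function $v$ is nowhere Gâteaux differentiable. Indeed, for every $b$ there are disjoint sets $B,C$ of positive measure with $\inf_Bb=\inf_Cb=\inf_Tb$, and $t\mapsto v(b+t1_B)$ has a kink at zero.

Now take $b(t)=t-1$ and $A_n=[0,1/n]$. If $\|k\|<1/(2n)$, then

$$\int k\,d\mu+\inf\nolimits_{A_n}k\ \le\ v(b)-v(b+k)\ \le\ \int k\,d\mu+\sup\nolimits_{A_n}k.\tag{1.1}$$

Away from the peak of demand, the price density is $1$. An additional charge of $1$ falls on every neighborhood of the peak, however small. All failure of differentiability takes place there. ◁

**Example 1.2.** Replace $y\preceq ce$ by the chance constraint $\mu(y\le c)\ge1/2$. The problem is now nonconvex, and the optimal capacity is a median of $-b$. At $b(t)=t-1$, the inequalities (1.1) again hold for small $k$, this time with $A_n=\{t:|t-1/2|\le1/n\}$. ◁

### 1.2. Our Contributions.

We prove that every problem of the form (P) behaves like these examples after an arbitrarily small change of the right-hand side, provided that its value is finite nearby. Let

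$$U:=\{b\in Y:\ v(b-\delta e)<\infty\text{ and }v(b+\delta e)>-\infty\text{ for some }\delta>0\}.$$

The first requirement is Slater's condition. For convex problems the second then follows from $v(b)>-\infty$. Since $v$ is nonincreasing, $U$ is the interior of the set where $v$ is finite.

Our main result, Theorem 3.5, says the following. For a dense set of $b\in U$ there are a density $p\in L_1(\mu)_+$, a number $\gamma\ge0$ and sets $A_1\supseteq A_2\supseteq\cdots$ with $\mu(A_n)\to0$ such that, for each fixed $n$,

$$\int pk\,d\mu+\gamma\inf\nolimits_{A_n}k-o(\|k\|)\ \le\ v(b)-v(b+k)\ \le\ \int pk\,d\mu+\gamma\sup\nolimits_{A_n}k+o(\|k\|)\tag{1.2}$$

as $k\to0$ in $Y$. Thus $p$ gives the correct first-order value of every perturbation that vanishes on $A_n$, uniformly in the perturbation. No finitely additive object appears in (1.2).

When $-v$ is a positive linear functional, (1.2) is the Yosida–Hewitt decomposition [18]. The theorem extends that decomposition to arbitrary monotone functions, at a dense set of points of $U$. It rests on Theorem 3.3, a corresponding statement for all Lipschitz functions on $L_\infty$.

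Section 4 returns to the conundrum. Wherever (1.2) holds, the pair $(p,\gamma)$ acts as a Lagrange multiplier at every optimal solution. For convex problems, (1.2) holds on a dense $G_\delta$ subset of $U$. On that set $p$ is the countably additive part of every optimal dual solution, and every asymptotically optimal dual sequence converges to $p$ in norm off each $A_n$.

The theorem does not remove the singular mass $\gamma$, and Example 1.1 shows that no general result can. Appendix B describes the other limits of the statement.

### 1.3. Literature Review.

Most work on pricing in $L_\infty$ concerns convex problems and seeks structural hypotheses under which singular multipliers can be discarded. Examples are the recourse conditions of Rockafellar and Wets [17], the conditions of Ponstein [15], those in Section 4 of [13], and the existence results of Pennanen and Perkkiö [14]. Basu, Martin and Ryan [2] retain singular functionals and study sensitivity in semi-infinite linear programs, allowing the dual solution to depend on the perturbation. We obtain one price density for all perturbations and assume no structure. In exchange, we perturb $b$.

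The closest results on differentiability concern other spaces. Asplund [1] studied the spaces on which continuous convex functions are generically Fréchet differentiable. Preiss [16] proved that Lipschitz functions on these spaces are Fréchet differentiable on a dense set. Lindenstrauss, Preiss and Tišer gave a variational proof and treated cone-monotone functions [11, 12]. For monotone functions, see also Borwein, Burke and Lewis [3] on Gâteaux differentiability in separable spaces, and Zajíček [19]. These results do not apply to an infinite dimensional $L_\infty(\mu)$. They do give derivatives along a fixed separable subspace, which is enough for (1.2) when $\mu$ is purely atomic. When $\mu$ is nonatomic, every nonzero band of $L_\infty(\mu)$ carries a nowhere Gâteaux differentiable convex function, as in Example 1.1. To our knowledge, Theorems 3.3 and 3.5 are new in that case.

Our proof uses Preiss's method of maximizing a directional derivative, in the variational form of [11, 12], which builds on Borwein and Preiss [4]; see also Doré and Maleva [7]. We claim no novelty for that method. The new step is to run it with a norm that is smooth only off small sets depending on the point, and to select the directions of differentiability after the point has been found. The norm is an Orlicz norm in Amemiya's form. Smoothness of such norms is studied by Hudzik and Zbąszyniak [10]. Discarding sets of small measure recalls the biting lemma [5], and the category argument in Section 4 is of the classical kind found in [1, 8].

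Section 2 sets up the definitions. Section 3 proves the main theorem, and Section 4 derives its consequences for duality. Appendix A contains the variational argument in full. Appendix B contains counterexamples to stronger statements.

## 2. Optimization in $L_\infty$.

### 2.1. Exhaustions and Singular Functionals.

For $E\in\Sigma$, let $Y(E)$ be the band of elements of $Y$ that vanish off $E$. An *exhaustion* is an increasing sequence $(E_n)$ in $\Sigma$ with $\mu(E_n)\to1$. We always write $A_n:=T\setminus E_n$.

Every positive linear functional $\psi$ on $Y$ is uniquely the sum of a countably additive part $\psi_c$, which we identify with its density, and a singular part $\psi_s$. We use the Yosida–Hewitt theorem [18] in the following form:

$$\psi_c=p\iff\text{for some exhaustion, }\ \psi(k)=\int pk\,d\mu\ \text{ for all }k\in\bigcup_nY(E_n).\tag{2.1}$$

A function $F$ on a normed space is *differentiable at $x$ along a subspace $S$* if there is a bounded linear functional $\ell$ on $S$ with

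$$F(x+k)=F(x)+\ell(k)+o(\|k\|)\qquad(k\in S,\ k\to0).$$

Thus differentiability is always meant in the sense of Fréchet, unless stated otherwise. We write $F'(x;u)$ for the two-sided derivative of $t\mapsto F(x+tu)$ at zero.

### 2.2. Priced Right-Hand Sides.

**Definition 2.1.** *A right-hand side $b\in U$ is* priced *if there are $p\in L_1(\mu)_+$, $\gamma\ge0$ and an exhaustion such that (1.2) holds for every $n$. If some $A_n$ is null, we require $\gamma=0$, and we set $\sup_A=\inf_A=0$ for null $A$. We call $p$ the* price density *and $\gamma$ the* singular mass.

The two bounds in (1.2) agree when $k$ is constant on $A_n$. Hence, at a priced $b$, the function $-v$ is differentiable along $Y(E_n)+\mathbb Re$, with derivative

$$\ell(k)=\int pk\,d\mu+\gamma c\qquad\text{if }k=c\text{ on }A_n.\tag{2.2}$$

The termwise intersection of two exhaustions is an exhaustion, so $p$ and $\gamma$ are determined by $v$ and $b$. Monotonicity gives a converse to (2.2).

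**Lemma 2.2.** *Let $b\in U$ and let $(E_n)$ be an exhaustion. Suppose that, for each $n$, the function $v$ is differentiable at $b$ along $Y(E_n)+\mathbb Re$, and that the derivative has an integrable density on $Y(E_n)$. Then $b$ is priced, with this exhaustion.*

*Proof.* The derivatives of $-v$ on these nested subspaces define one linear functional $\ell$, and their densities define one function $p$. Since $v$ is nonincreasing, $\ell$ is positive. Therefore $p\ge0$ and $\int_{E_n}p\,d\mu=\ell(1_{E_n})\le\ell(e)$. It follows that $p\in L_1(\mu)$ and $\gamma:=\ell(e)-\int p\,d\mu\ge0$, with $\gamma=0$ if some $A_n$ is null. By linearity, (2.2) holds.

Fix $m\ge n$. Given $k\in Y$, put $c=\sup_{A_n}k$ and $h=k1_{E_m}+c1_{A_m}$. Then $k\preceq h$ and $\|h\|\le\|k\|$, so

$$v(b)-v(b+k)\le v(b)-v(b+h)\le\int pk\,d\mu+\gamma c+2\|k\|\int_{A_m}p\,d\mu+o(\|k\|).$$

Since $\int_{A_m}p\,d\mu\to0$ as $m\to\infty$, the upper bound in (1.2) follows. The lower bound is proved in the same way with $c=\inf_{A_n}k$. □

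## 3. The Pricing Theorem.

We first renorm $Y$, then treat Lipschitz functions, and finally reduce an arbitrary value function to a Lipschitz one.

### 3.1. A Barrier Norm.

Let $\varphi(t)=1/(1-t^2)$ for $|t|<1$ and $\varphi(t)=+\infty$ otherwise. Define

$$N(u):=\inf_{a>0}\ a\int\varphi(u/a)\,d\mu,\qquad u\in Y.$$

The barrier keeps $|u|$ strictly below $a$ almost everywhere. Off a small set, this leaves room to perturb $u$ in every direction.

**Lemma 3.1.** *$N$ is a norm with $\|u\|\le N(u)\le3\|u\|$. For every $u\in Y$ there is an exhaustion such that $N^2$ is differentiable at $u$ along each $Y(E_n)$, and each of these derivatives has an integrable density.*

*Proof.* If the integral is finite, then $|u|<a$ almost everywhere. Since $\varphi\ge1$, this gives $N(u)\ge\|u\|$. Clearly $N(0)=0$, and for $u\ne0$ the choice $a=2\|u\|$ gives $N(u)\le\frac83\|u\|$. Absolute homogeneity is immediate. The triangle inequality follows from convexity of $\varphi$, which gives

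$$(a+a')\,\varphi\Big(\frac{u+u'}{a+a'}\Big)\le a\,\varphi(u/a)+a'\varphi(u'/a').$$

At $u=0$ the function $N^2$ has derivative zero along $Y$. Let $u\neq0$. The function $a\mapsto a\int\varphi(u/a)\,d\mu$ is lower semicontinuous by Fatou's lemma, is at least $a$, and is infinite for $a<\|u\|$. It therefore has a minimizer $a$, and $|u|<a$ almost everywhere. Hence the sets $E_n=\{|u|\le(1-1/n)a\}$ form an exhaustion.

Put $q=1_{E_n}\varphi'(u/a)$, a bounded function. For $k\in Y(E_n)$ with $\|k\|\le a/(2n)$, Taylor's formula gives

$$N(u+k)\le a\int\varphi\Big(\frac{u+k}a\Big)d\mu\le N(u)+\int qk\,d\mu+C\|k\|^2,$$

where $C$ depends only on $a$ and $n$. Applying this to $-k$ and using convexity,

$$N(u+k)\ge2N(u)-N(u-k)\ge N(u)+\int qk\,d\mu-C\|k\|^2.$$

Thus $N^2$ is differentiable at $u$ along $Y(E_n)$, with density $2N(u)q$. □

### 3.2. Lipschitz Functions.

The next proposition states Preiss's method in the form that we need. It assumes no smoothness of the norm, and the subspace $S$ may be chosen after $x$, $u$ and $\Phi$ are known. The proof is in Appendix A.

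**Proposition 3.2.** *Let $X$ be a Banach space and let $F:X\to\mathbb R$ be $1$-Lipschitz. Suppose that $F'(x_0;u_0)$ exists, and let $0<\epsilon\le1$. There are $x,u\in X$, a number $\alpha>0$, a bounded sequence $(u_j)_{j\ge1}$ in $X$ and a summable positive sequence $(\lambda_j)_{j\ge0}$ with the following properties.*

*(i) $\|x-x_0\|\le\epsilon$, $\|u-u_0\|\le\epsilon$, and $F'(x;u)$ exists and is at least $F'(x_0;u_0)$.*

*(ii) Put $\Phi(w):=\sum_{j\ge0}\lambda_j\|w-u_j\|^2$. If $\Phi$ is differentiable at $u$ along a subspace $S$ with derivative $\alpha\ell$, then $F$ is differentiable at $x$ along $S$ with derivative $\ell$.*

**Theorem 3.3.** *Let $F:Y\to\mathbb R$ be Lipschitz, and let $Z$ be the linear span of a countable subset of $Y$. Let $b_0\in Y$ and $z_0\in Z$ be such that $F'(b_0;z_0)$ exists, and let $\epsilon>0$. There are $b\in Y$ with $\|b-b_0\|<\epsilon$, an exhaustion $(E_n)$, a function $q\in L_1(\mu)$ and a linear functional $\ell$ on $Z+\bigcup_nY(E_n)$ such that:*

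*(i) $F$ is differentiable at $b$ along $Y(E_n)+Z_0$, with derivative $\ell$, for every $n$ and every finite dimensional subspace $Z_0\subseteq Z$;*

*(ii) $\ell(k)=\int qk\,d\mu$ for all $k\in\bigcup_nY(E_n)$;*

*(iii) $\ell(z_0)>F'(b_0;z_0)-\epsilon$.*

Taking $z_0=0$ shows that the points with properties (i) and (ii) are dense in $Y$.

*Proof.* After scaling, we may assume that $F$ is $\frac12$-Lipschitz. Choose a linear map $R:\ell_2\to Y$ of norm at most $1$ whose range contains $Z$. Such a map is obtained by sending the unit vectors to small nonzero multiples of the vectors spanning $Z$. Give $X=Y\times\ell_2$ the norm $(N(y)^2+\|\xi\|_2^2)^{1/2}$ and put $Q(y,\xi)=y+R\xi$. Then $\|Q\|\le2$, so $F\circ Q$ is $1$-Lipschitz.

Apply Proposition 3.2 to $F\circ Q$, with $x_0=(b_0,0)$, $u_0=(z_0,0)$ and tolerance $\epsilon'=\min\{1,\epsilon/3\}$. Put $b=Qx$, so that $\|b-b_0\|<\epsilon$. Write $u=(\bar y,\bar\xi)$ and $u_j=(y_j,\xi_j)$. Then

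$$\Phi(y,\xi)=\sum_{j\ge0}\lambda_jN(y-y_j)^2+\sum_{j\ge0}\lambda_j\|\xi-\xi_j\|_2^2.$$

The second sum is differentiable everywhere. For each $j$, Lemma 3.1 at the point $\bar y-y_j$ provides an exhaustion $(E_{j,n})_n$. Passing to a subsequence, we may assume that $\mu(T\setminus E_{j,n})\le2^{-j-n}$. Then $E_n:=\bigcap_jE_{j,n}$ is an exhaustion.

Every term of the first sum is differentiable at $\bar y$ along $Y(E_n)$. The functions $N(\cdot-y_j)^2$ have a common Lipschitz constant near $\bar y$. Consequently the tails of the sum have arbitrarily small Lipschitz constants there, and the series of the densities of the derivatives converges in $L_1(E_n)$. The sum may therefore be differentiated term by term.

By Proposition 3.2(ii), $F\circ Q$ is differentiable at $x$ along $S_n:=Y(E_n)\times\ell_2$, and the derivative has an integrable density on $Y(E_n)\times\{0\}$. These derivatives are compatible as $n$ grows, and they vanish on $S_n\cap\ker Q$. Hence they equal $\ell\circ Q$ for one linear functional $\ell$ on $\bigcup_nQ(S_n)$. The densities define one function $q$, and

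$$\int_{E_n}|q|\,d\mu=\ell(1_{E_n}\operatorname{sgn}q)\le\tfrac12 .$$

This proves (ii).

Given $Z_0$, write $Y(E_n)+Z_0=Y(E_n)\oplus Z_1$ with $Z_1\subseteq Z_0$. The sum is topological, since $Y(E_n)$ is closed and $Z_1$ is finite dimensional. Thus $Q$ has a bounded linear right inverse from this space into $S_n$, which proves (i). Finally, since $F\circ Q$ is $1$-Lipschitz,

$$\ell(z_0)=(F\circ Q)'(x;u_0)\ge(F\circ Q)'(x;u)-\epsilon'\ge F'(b_0;z_0)-\epsilon'.$$

This proves (iii). □

**Remark 3.4.** Theorem 3.3 contains Preiss's theorem for $\ell_2$. Let $(r_i)$ be the Rademacher functions and define $J:L_\infty[0,1]\to\ell_2$ by $Jk=(\int kr_i\,d\mu)_i$. By the Khintchine and Cauchy–Schwarz inequalities, there is an absolute constant $c>0$ with

$$\Big\|1_E\sum_ia_ir_i\Big\|_1\ge\big(c-\mu(T\setminus E)^{1/2}\big)\|a\|_2.$$

By duality, $J$ maps $Y(E_n)$ onto $\ell_2$ for large $n$. Let $g$ be Lipschitz on $\ell_2$. If $g\circ J$ is differentiable at $b$ along such a $Y(E_n)$, the open mapping theorem shows that $g$ is Fréchet differentiable at $Jb$. ◁

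### 3.3. Arbitrary Programs.

A value function may be discontinuous. However, because $e$ is an interior point of the positive cone, a shear along $e$ turns the boundary of its epigraph into a Lipschitz graph. This standard change of variables lets us apply Theorem 3.3. Part (iii) of that theorem ensures that the tangent we obtain is not vertical in the original coordinates.

**Theorem 3.5.** *For every problem (P), the priced right-hand sides are dense in $U$.*

*More precisely, let $Z$ be the linear span of a countable subset of $Y$. There is a dense set of priced $b\in U$ with the following further property, where $p$, $\gamma$ and $(E_n)$ are as in Definition 2.1. For some positive functional $\psi$ on $Y$ with $\psi_c=p$ and $\psi_s(e)=\gamma$, the function $v$ is differentiable at $b$ with derivative $-\psi$ along $Y(E_n)+Z_0$, for every $n$ and every finite dimensional $Z_0\subseteq Z$.*

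*Proof.* We may assume that $e\in Z$. Fix $b_0\in U$, and take any $r>0$ such that the closed ball of radius $2r$ about $b_0$ lies in $U$. Define

$$F(c):=\inf\{t\in\mathbb R:\ v(c+te)\le t\},\qquad c\in Y.$$

Since $v$ is nonincreasing, the set in braces contains every number larger than one of its members. Comparing $c+te$ with $b_0$ shows that it contains all large $t$ and is bounded below. Hence $F$ is finite, and

$$t>F(c)\ \Rightarrow\ v(c+te)\le t,\qquad\quad t<F(c)\ \Rightarrow\ v(c+te)>t.\tag{3.1}$$

The function $F$ is nonincreasing, and $F(c-\delta e)\le F(c)+\delta$ for $\delta\ge0$. It is therefore $1$-Lipschitz. Also, $F(b-v(b)e)=v(b)$ whenever $v(b)$ is finite. Put $P(c):=c+F(c)e$.

**Claim 1.** *There is $c_0\in Y$ such that $\|P(c_0)-b_0\|\le r$ and $F'(c_0;e)$ exists and exceeds $-1$.*

*Proof of Claim 1:* Let $b_\pm=b_0\pm re$ and $c_\pm=b_\pm-v(b_\pm)e$, so that $P(c_\pm)=b_\pm$. Then $c_+=c_-+\Delta e$, where $\Delta=2r+v(b_-)-v(b_+)>0$. The function $t\mapsto t+F(c_-+te)$ is Lipschitz and nondecreasing, and it increases by $2r$ on $[0,\Delta]$. It therefore has a positive derivative at some $t\in(0,\Delta)$. The point $c_0=c_-+te$ satisfies $F'(c_0;e)>-1$ and $b_-\preceq P(c_0)\preceq b_+$. †

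Apply Theorem 3.3 to $F$ at $c_0$, with $z_0=e$. We obtain a point $c$ with $\|c-c_0\|<r/2$, an exhaustion $(E_n)$, and a derivative $\ell$ with $1+\ell(e)>0$. Put $b=P(c)$. Since $P$ is $2$-Lipschitz, $\|b-b_0\|\le2r$.

**Claim 2.** *Let $S=Y(E_n)+Z_0$, where $Z_0\subseteq Z$ is finite dimensional and contains $e$. Then $v$ is differentiable at $b$ along $S$, with derivative $\ell/(1+\ell(e))$.*

*Proof of Claim 2:* For $k\in S$ and $t\in\mathbb R$, put

$$H(k,t):=F(c+k-te)-F(c)-t=\ell(k)-(1+\ell(e))\,t+o(\|k\|+|t|).$$

Apply (3.1) to the point $c+k-te$ and the number $F(c)+t$. This gives

$$H(k,t)<0\ \Rightarrow\ v(b+k)\le F(c)+t,\qquad H(k,t)>0\ \Rightarrow\ v(b+k)>F(c)+t.$$

Taking $k=0$ and small $t$ of either sign shows that $v(b)=F(c)$. Now fix $\eta>0$ and put $t_\pm=\ell(k)/(1+\ell(e))\pm\eta\|k\|$. For all sufficiently small nonzero $k\in S$ we have $H(k,t_+)<0<H(k,t_-)$. Hence $t_-<v(b+k)-v(b)\le t_+$. †

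By Claim 2, Theorem 3.3(ii) and Lemma 2.2, $b$ is priced. The functional $-\ell/(1+\ell(e))$ is positive on a subspace containing $e$. By the Krein–Rutman extension theorem (see [13, Theorem 3.7]), it extends to a positive functional $\psi$ on $Y$. By (2.1) and (2.2), $\psi_c=p$ and $\psi_s(e)=\gamma$. Since $r$ can be arbitrarily small, the proof is complete. □

**Remark 3.6.** In the language of [13], the spaces $L_\infty(\mu)$ are the $\sigma$-order complete Riesz spaces with an order unit and a strictly positive $\sigma$-order continuous functional. Theorem 3.5 gives a $\sigma$-order continuous derivative on the order dense ideal $\bigcup_nY(E_n)$.

Among $\sigma$-order complete spaces with an order unit and some strictly positive functional $\psi$, no others allow this conclusion. To see this, apply it to the value function $-\psi$ of the problem $\inf\{-\psi(x):x\preceq b\}$. Then $\psi$ is $\sigma$-order continuous on an order dense ideal $I$. The formula $y\mapsto\sup\{\psi(z):z\in I,\ 0\preceq z\preceq y\}$, for $y\succeq0$, defines a strictly positive functional. It is $\sigma$-order continuous, because $0\preceq y_n\uparrow y$ implies $z\wedge y_n\uparrow z$ for each such $z$. ◁

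## 4. Consequences for the Slater Conundrum.

The pair $(p,\gamma)$ was defined through the value function. It also satisfies complementary slackness and a first-order optimality condition, still without convexity.

**Corollary 4.1.** *Let $b$ be priced and let $\bar x$ be an optimal solution of (P). Then, for every $n$,*

$$\int p\,(b-G(\bar x))\,d\mu=0\qquad\text{and}\qquad\gamma\inf\nolimits_{A_n}(b-G(\bar x))=0 .$$

*Moreover, writing $k=G(x)-G(\bar x)$ for $x\in\Omega$,*

$$f(x)-f(\bar x)+\int pk\,d\mu+\gamma\sup\nolimits_{A_n}k\ \ge\ -o(\|k\|).$$

*Proof.* Put $y=b-G(\bar x)\succeq0$. Then $v(b-ty)=v(b)$ for $0\le t\le1$. The upper bound in (1.2) gives $\int py\,d\mu+\gamma\inf_{A_n}y\le0$, and both terms are nonnegative. For the last assertion, $G(x)\preceq b+k$ gives $f(x)\ge v(b+k)$, and the same upper bound applies. □

Whether the singular mass vanishes can be tested on indicator functions. Define the marginal value of a set $A$ of constraints by

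$$m_b(A):=\limsup_{t\downarrow0}\frac{v(b)-v(b+t1_A)}t.$$

**Corollary 4.2.** *At a priced right-hand side $b$, the following are equivalent:*

*(i) $\gamma=0$;*

*(ii) $v$ is Fréchet differentiable at $b$ along all of $Y$, with a countably additive derivative;*

*(iii) $m_b(A)\to0$ as $\mu(A)\to0$.*

*In particular, if (iii) holds throughout $U$, then (ii) holds on a dense subset of $U$.*

*Proof.* By (1.2), (i) implies (ii). Absolute continuity of the integral shows that (ii) implies (iii). By (2.2), $m_b(A_n)=\gamma+\int_{A_n}p\,d\mu$, so (iii) implies (i). The last statement follows from Theorem 3.5. □

Now suppose that (P) is convex, meaning that $\Omega$ is a convex set and $f$ and $G$ are convex. Then $v$ is convex and locally bounded on $U$, hence locally Lipschitz there. The dual problem maximizes

$$L_b(\psi):=\inf_{x\in\Omega}\,[f(x)+\psi(G(x)-b)]$$

over positive functionals $\psi$. For $b\in U$, Slater's theorem says that the maximum is attained and equals $v(b)$; see [13, Corollary 2.2].

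**Corollary 4.3.** *Let (P) be convex. The priced right-hand sides form a dense $G_\delta$ subset of $U$. At each of them the following hold.*

*(i) If $\psi_i$ are positive functionals with $L_b(\psi_i)\to v(b)$, then $\psi_i(e)\to\int p\,d\mu+\gamma$ and, for every $n$,*

$$\sup\Big\{\Big|\psi_i(k)-\int pk\,d\mu\Big|:\ k\in Y(E_n),\ \|k\|\le1\Big\}\to0.$$

*(ii) Every optimal dual solution $\psi$ has $\psi_c=p$ and $\psi_s(e)=\gamma$.*

*(iii) A countably additive optimal dual solution exists if and only if $\gamma=0$. In that case $p$ is the only optimal dual solution.*

*Proof.* For positive $\psi$ and any $k\in Y$, the definition of $L_b$ gives

$$\psi(k)\ge L_b(\psi)-v(b+k).\tag{4.1}$$

Let $b$ be priced, let $\ell$ be as in (2.2), and put $\delta_i=v(b)-L_b(\psi_i)$. Apply (4.1) to $\pm tk$, where $k\in Y(E_n)+\mathbb Re$ and $\|k\|\le1$. This gives

$$|\psi_i(k)-\ell(k)|\le(\delta_i+o(t))/t,$$

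where $o(t)$ does not depend on $i$ or $k$. Letting $i\to\infty$ and then $t\downarrow0$ proves (i). Applying (i) to a constant sequence and using (2.1) proves (ii). Since a positive functional that vanishes at $e$ is zero, (iii) follows.

Density is Theorem 3.5. For the $G_\delta$ property, let $O_m$ consist of those $b\in U$ for which there are $t_m>0$ and $B_m\in\Sigma$ such that $\mu(B_m)>1-2^{-m}$, the function $v$ is Lipschitz on a ball about $b$ of radius greater than $t_m$, and

$$\sup\{v(b+k)+v(b-k)-2v(b):\ k\in Y(B_m)+\mathbb Re,\ \|k\|\le t_m\}<t_m/m.$$

Each $O_m$ is open and contains every priced point.

Conversely, let $b\in\bigcap_mO_m$ and take an optimal dual solution $\psi$. By (2.1), $\psi$ has an integrable density on each $Y(C_n)$ for some exhaustion $(C_n)$. The sets $E_n=C_n\cap\bigcap_{m\ge n}B_m$ form an exhaustion. For $m\ge n$ and $k\in Y(E_n)+\mathbb Re$ with $\|k\|\le t_m$, (4.1) and convexity give

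$$0\le v(b+k)-v(b)+\psi(k)\le v(b+k)+v(b-k)-2v(b)\le\|k\|/m.$$

By Lemma 2.2, $b$ is priced. □

For a generic right-hand side in $U$, then, resolving the conundrum in the sense of [13] comes down to the single equation $\gamma=0$. When that equation fails, the individual constraints still have well-defined prices. Any method that produces asymptotically optimal dual solutions recovers them off the sets $A_n$.

## Appendix A. The Variational Argument.

We prove Proposition 3.2, following the scheme of [16, 11, 12]. First we maximize a penalized directional derivative. Then we show that a failure of differentiability would produce a better competitor.

Let $D$ be the set of triples $z=(x,u,d)\in X\times X\times\mathbb R$ such that $F'(x;u)$ exists and equals $d$. On $D$ we have $|d|\le\|u\|$. Put $z_0=(x_0,u_0,d_0)$ with $d_0=F'(x_0;u_0)$, and define

$$K=2\|u_0\|+3,\qquad\lambda=\frac1{800K},\qquad\epsilon_j=2^{-j},\qquad\lambda_j=2^{-j}\lambda\quad(j\ge1).$$

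**Step 1. Construction of the point.** Let

$$W_0(x,u,d)=d-\lambda_0\rho^2,\qquad\text{where }\rho^2=\|x-x_0\|^2+\|u-u_0\|^2.$$

On $D$ we have $W_0\le\|u_0\|+\rho-\lambda_0\rho^2$. So $W_0$ is bounded above on $D$, and we may fix $\lambda_0$ so large that $z\in D$ and $W_0(z)\ge d_0$ imply $\rho\le\epsilon$.

Given $W_{j-1}$ and $z_{j-1}$, choose $z_j=(x_j,u_j,d_j)\in D$ with

$$W_{j-1}(z_j)\ge\max\Big\{W_{j-1}(z_{j-1}),\ \sup_DW_{j-1}-\lambda_j\epsilon_j^2\Big\}.$$

Choose $t_j>0$ so small that the lower semicontinuous function

$$\omega_j(x):=\sup_{0<|t|\le t_j}\frac{|F(x+tu_j)-F(x)-td_j|}{|t|}$$

satisfies $\omega_j(x_j)\le2\epsilon_j$. Put $W_j=W_{j-1}-\lambda_j\Pi_j$, where

$$\Pi_j(x,u,d)=\|x-x_j\|^2+\|u-u_j\|^2+(d-d_j)^2+(\omega_j(x)-2\epsilon_j)_+^2.$$

Since $\Pi_j(z_j)=0$, the numbers $w_j:=W_j(z_j)$ are nondecreasing, and they have a finite limit $w$. For $m\ge j\ge1$,

$$w_j\le w_m\le W_{j-1}(z_m)-\lambda_j\Pi_j(z_m)\le w_j+\lambda_j\epsilon_j^2-\lambda_j\Pi_j(z_m).$$

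Thus $\Pi_j(z_m)\le\epsilon_j^2$. The sequence $(z_m)$ is therefore Cauchy. From now on $z=(x,u,d)$ denotes its limit. Lower semicontinuity gives $\Pi_j(z)\le\epsilon_j^2$, so

$$\|u-u_j\|\le\epsilon_j,\qquad|d-d_j|\le\epsilon_j,\qquad\omega_j(x)\le3\epsilon_j.\tag{A.1}$$

It follows that $|F(x+tu)-F(x)-td|\le5\epsilon_j|t|$ for $|t|\le t_j$, and hence $z\in D$. Since $W_0(z_m)\ge w_m\ge d_0$, we have $W_0(z)\ge d_0$. This proves (i).

Let $W=W_0-\sum_{j\ge1}\lambda_j\Pi_j$. The series converges because $(z_j)$ is bounded and $\omega_j\le2\|u_j\|\le K$. Each $W_n$ is upper semicontinuous, and $W_n(z_m)\ge w_m$ for $m\ge n$. Hence $W(z)\ge w$. On the other hand, $W\le W_{m-1}\le w_m+\lambda_m\epsilon_m^2$ on $D$ for every $m$. Therefore

$$W(z')\le W(z)\qquad\text{for all }z'\in D.\tag{A.2}$$

Put $\alpha:=1-2\sum_{j\ge1}\lambda_j(d-d_j)$. By (A.1), $\alpha\ge1/2$.

**Step 2. A detour from the line $x+\mathbb Ru$.** Suppose that $\Phi$ is differentiable at $u$ along $S$ with derivative $\alpha\ell$. Then

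$$R(\eta):=\sup\{|\Phi(u+k)-\Phi(u)-\alpha\ell(k)|:\ k\in S,\ \|k\|\le\eta\}=o(\eta).$$

Suppose that (ii) fails. There are then $\kappa\in(0,1]$ and nonzero $h_i\in S$ with $h_i\to0$ and

$$|F(x+h_i)-F(x)-\ell(h_i)|\ge\kappa\|h_i\|.$$

Put $c=1+\|\ell\|$ and fix $\eta\in(0,1/c]$. Below, $o(1)$ refers to $i\to\infty$ with $\eta$ fixed, and we mostly suppress the index $i$. Let $s=\|h_i\|/\eta$ and $k=h_i/s$, so that $\|k\|=\eta$. Define

$$y(t)=x+tu+(s-|t|)_+k,\qquad g(t)=F(y(t))-F(x)-td-(s-|t|)_+\ell(k).$$

The function $g$ is Lipschitz with constant $2\|u\|+c\eta\le K$, and $|g(0)|\ge\kappa\eta s$. Since $F'(x;u)=d$, there are numbers $\theta_i\to0$ with

$$|g(t)|\le\theta_i|t|\qquad\text{for }s\le|t|\le s+\sqrt s.\tag{A.3}$$

For $\tau\in[-s,s]$ put

$$M(\tau)=\sup\Big\{\frac{|g(\tau')-g(\tau)|}{|\tau'-\tau|}:\ \tau'\in[-s,s],\ \tau'\ne\tau\Big\},$$

and let $\beta=\kappa\eta/(24K)$.

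**Claim 3.** *For large $i$ there is $\tau$ with $0<|\tau|\le(1-\beta)s$ such that $\delta:=g'(\tau)$ exists and*

$$\delta>\frac{\kappa\eta}{24}+\frac{M(\tau)^2}{96K}.\tag{A.4}$$

*Proof of Claim 3:* Let $I=\int_{-s}^s|g'|$. By (A.3), for large $i$,

$$I\ge2\kappa\eta s-2\theta_is\ge\kappa\eta s,\qquad\int_{-s}^s(g')_+=\frac{I+g(s)-g(-s)}2\ge\frac I3.$$

The function $M$ is at most the larger of the two one-sided Hardy–Littlewood maximal functions of $g'1_{[-s,s]}$. Each of these maximal operators has norm at most $2$ on $L_2$ [9]. Hence $\int_{-s}^sM^2\le8\int_{-s}^s|g'|^2\le8KI$. Consequently

$$\int_{|\tau|\le(1-\beta)s}\Big[(g')_+-\frac{M^2}{96K}-\frac{\kappa\eta}{24}\Big]d\tau\ \ge\ \frac I3-2\beta sK-\frac I{12}-\frac{\kappa\eta s}{12}\ \ge\ \frac I{12}>0.$$

The integrand is therefore positive on a set of positive measure. †

Fix such a $\tau$ and write $M=M(\tau)$. Both $\delta$ and $M$ are at most $K$. Put $k'=-\operatorname{sgn}(\tau)k$. Near $\tau$ the path $y$ is affine with velocity $u+k'$. Therefore

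$$z'=(x',u',d'):=\big(y(\tau),\ u+k',\ d+\delta+\ell(k')\big)\in D,\qquad\|x'-x\|\le Ks.$$

**Step 3. The penalties at the competitor.** Let $0<|t|\le\sqrt s$. If $|\tau+t|\le s$, then $|g(\tau+t)-g(\tau)|\le M|t|$. Otherwise $|t|\ge\beta s$. Splitting the increment at the endpoint of $[-s,s]$ that it crosses and using (A.3), we obtain

$$|g(\tau+t)-g(\tau)|\le M|t|+\theta_i(2s+|t|)\le\big(M+\theta_i(1+2/\beta)\big)|t|.$$

By the definition of $g$, in both cases

$$|F(y(\tau+t))-F(x')-td|\le\big(M+\|\ell\|\eta+o(1)\big)|t|.$$

By (A.1), $\|y(\tau+t)-x'-tu_j\|\le(\eta+\epsilon_j)|t|$ and $|d-d_j|\le\epsilon_j$. Hence

$$|F(x'+tu_j)-F(x')-td_j|\le\big(M+c\eta+2\epsilon_j+o(1)\big)|t|\qquad\text{for }|t|\le\sqrt s.$$

For $\sqrt s<|t|\le t_j$ we compare $x'$ with $x$ instead, which gives

$$|F(x'+tu_j)-F(x')-td_j|\le\omega_j(x)|t|+2Ks\le\big(\omega_j(x)+2K\sqrt s\big)|t|.$$

All the quantities involved are bounded independently of $i$ and $j$. The last two estimates therefore give, uniformly in $j\ge1$,

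$$(\omega_j(x')-2\epsilon_j)_+^2\le(\omega_j(x)-2\epsilon_j)_+^2+(M+c\eta)^2+o(1).\tag{A.5}$$

**Step 4. The contradiction.** Between $z$ and $z'$, the sum $\sum_{j\ge0}\lambda_j\|x-x_j\|^2$ changes by $o(1)$. By (A.2), (A.5) and the definition of $\alpha$,

$$0\ge W(z')-W(z)\ge\alpha(d'-d)-\lambda(d'-d)^2-[\Phi(u+k')-\Phi(u)]-\lambda(M+c\eta)^2-o(1).$$

Here

$$\alpha(d'-d)-[\Phi(u+k')-\Phi(u)]\ge\alpha\delta-R(\eta).$$

Also, by $\delta\le K$ and (A.4),

$$(d'-d)^2\le2K\delta+2c^2\eta^2,\qquad(M+c\eta)^2\le192K\delta+2c^2\eta^2.$$

Since $\alpha\ge1/2$, $194K\lambda\le1/4$ and $4\lambda\le1$, we conclude that

$$\delta/4\le c^2\eta^2+R(\eta)+o(1).$$

Using (A.4) and letting $i\to\infty$ gives $\kappa\eta/96\le c^2\eta^2+R(\eta)$. This is false for small $\eta$, because $R(\eta)=o(\eta)$. Thus (ii) holds. □

## Appendix B. Limits of the Pricing Theorem.

Every nonincreasing function $v:Y\to\mathbb R$ is a value function, namely that of $\inf\{v(x):x\preceq b\}$. This problem is convex when $v$ is convex. We use this observation in the last two examples.

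**Example B.1 (The sets $A_n$ must depend on $b$).** In Example 1.1, fix $E$ with $0<\mu(E)<1$. On the nonempty open set $\{b:\inf_Eb<\inf_{T\setminus E}b\}$, the sets $B$ and $C$ of that example can be chosen inside $E$. So $v$ is not even Gâteaux differentiable along $Y(E)$ at any point of this open set. ◁

**Example B.2 (Without convexity, priced points need not be generic).** Let $T$ be a single point, so that $Y=\mathbb R$. It is classical that some Lipschitz functions on $\mathbb R$ are nondifferentiable at every point of a dense $G_\delta$ set. Subtracting a linear function makes such a function nonincreasing. Its priced right-hand sides then form a set of the first category. ◁

**Example B.3 (Random perturbation does not suffice, even with convexity).** Let $Y=L_\infty[0,1]\times\ell_\infty$, which is $L_\infty$ over the disjoint union of $[0,1]$ and $\mathbb N$. There are continuum many separable closed subspaces of $L_\infty[0,1]$. List them as $(Z_\iota)$.

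For each $\iota$ there is a positive singular functional $\psi_\iota$ of norm one that agrees with the integral on $Z_\iota$. Indeed, let $(z_j)$ be dense in $Z_\iota$. Lyapunov's convexity theorem gives sets $B_m$ of measure $2^{-m}$ with $2^m\int_{B_m}z_j=\int z_j$ for $j\le m$. Any weak* cluster point of the averages over $B_m$ is concentrated on $\bigcup_{m\ge n}B_m$ for every $n$, and has the required properties.

Choose infinite sets $C_\iota\subseteq\mathbb N$ with pairwise finite intersections, and free ultrafilters $\mathcal U_\iota$ containing $C_\iota$. Put

$$V(y,a)=\sup_\iota\Big[\lim_{\mathcal U_\iota}a+\max\Big\{\int y,\ \psi_\iota(y)\Big\}\Big],\qquad v(b)=V(-b).$$

The function $v$ is finite, convex and nonincreasing.

Let $\mathcal K\subseteq Y$ be compact and contained in the ball of radius $\rho>0$ about zero. Choose $\iota$ so that $Z_\iota$ contains the first components of all points of $\mathcal K$. For $(y,a)\in\mathcal K$, consider the point $(y,a+5\rho1_{C_\iota})$. There the term with index $\iota$ is at least $3\rho$, while every other term is at most $2\rho$. Moreover, $\int y=\psi_\iota(y)$. Hence both $\lim_{\mathcal U_\iota}+\int$ and $\lim_{\mathcal U_\iota}+\psi_\iota$ are subgradients of $V$ at this point. They are optimal dual solutions for the right-hand side $b=-(y,a+5\rho1_{C_\iota})$, and their countably additive parts differ. By Corollary 4.3(ii), $b$ is not priced.

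The unpriced right-hand sides thus contain a translate of every compact set, although they form a set of the first category. In particular, this set is not Haar null in the sense of Christensen [6]. For any random perturbation with a Radon distribution on $Y$, some initial right-hand side remains unpriced with probability as close to one as we wish. ◁

## REFERENCES

[1] E. Asplund, *Fréchet differentiability of convex functions*, Acta Mathematica, 121 (1968), pp. 31–47.

[2] A. Basu, K. Martin, and C.T. Ryan, *Strong duality and sensitivity analysis in semi-infinite linear programming*, Mathematical Programming, 161 (2017), pp. 451–485.

[3] J.M. Borwein, J.V. Burke, and A.S. Lewis, *Differentiability of cone-monotone functions on separable Banach space*, Proceedings of the American Mathematical Society, 132 (2004), pp. 1067–1076.

[4] J.M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Transactions of the American Mathematical Society, 303 (1987), pp. 517–527.

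[5] J.K. Brooks and R.V. Chacon, *Continuity and compactness of measures*, Advances in Mathematics, 37 (1980), pp. 16–26.

[6] J.P.R. Christensen, *On sets of Haar measure zero in abelian Polish groups*, Israel Journal of Mathematics, 13 (1972), pp. 255–260.

[7] M. Doré and O. Maleva, *A universal differentiability set in Banach spaces with separable dual*, Journal of Functional Analysis, 261 (2011), pp. 1674–1710.

[8] I. Ekeland and G. Lebourg, *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces*, Transactions of the American Mathematical Society, 224 (1976), pp. 193–216.

[9] G.H. Hardy and J.E. Littlewood, *A maximal theorem with function-theoretic applications*, Acta Mathematica, 54 (1930), pp. 81–116.

[10] H. Hudzik and Z. Zbąszyniak, *Smoothness in Musielak–Orlicz spaces equipped with the Orlicz norm*, Collectanea Mathematica, 48 (1997), pp. 543–561.

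[11] J. Lindenstrauss, D. Preiss, and J. Tišer, *Fréchet differentiability of Lipschitz functions via a variational principle*, Journal of the European Mathematical Society, 12 (2010), pp. 385–412.

[12] J. Lindenstrauss, D. Preiss, and J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton University Press, 2012.

[13] K. Martin, C.T. Ryan, and M. Stern, *The Slater conundrum: duality and pricing in infinite-dimensional optimization*, SIAM Journal on Optimization, 26 (2016), pp. 111–138.

[14] T. Pennanen and A.-P. Perkkiö, *Shadow price of information in discrete time stochastic optimization*, Mathematical Programming, 168 (2018), pp. 347–367.

[15] J.P. Ponstein, *On the use of purely finitely additive multipliers in mathematical programming*, Journal of Optimization Theory and Applications, 33 (1981), pp. 37–55.

[16] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, Journal of Functional Analysis, 91 (1990), pp. 312–345.

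[17] R.T. Rockafellar and R.J.B. Wets, *Stochastic convex programming: relatively complete recourse and induced feasibility*, SIAM Journal on Control and Optimization, 14 (1976), pp. 574–589.

[18] K. Yosida and E. Hewitt, *Finitely additive measures*, Transactions of the American Mathematical Society, 72 (1952), pp. 46–66.

[19] L. Zajíček, *Remarks on Fréchet differentiability of pointwise Lipschitz, cone-monotone and quasiconvex functions*, Commentationes Mathematicae Universitatis Carolinae, 55 (2014), pp. 203–213.
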